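# MASC: A Certified Safeguard against Rare Backdoor Triggers Defined by Automata and Unambiguous Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based backdoor filters rely on triggered inputs receiving unusual scores, which an attacker who trains the model will try to prevent. We show that the false acceptance rate (FAR) can be certified from conditions on **clean data alone**. Our filter, **MASC**, rejects part of a test batch and forwards the rest, optionally with random tokens masked. FAR is the expected fraction of forwarded inputs on which the backdoor fires.

Suppose that the trigger rarely fires on masked clean text, and that its intermediate computations are accurately predicted on clean text by linear functions of a representation. Then MASC controls FAR at every sample size, in time polynomial in the representation dimension, even if the attacker supplies the representation and sees the defender's data. Power is high when the firing rate is far below the squared FAR target and the samples are polynomially large in the dimension.

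For triggers defined by automata or unambiguous grammars, we prove the predictability condition. Under every clean distribution it holds in the leading singular space of the masking operator, which may be large. For polynomial-size triggers, a fixed vocabulary and masking rate, and independent or exponentially ψ-mixing text of length $L$, explicit features give cost $L^{O(\log L)}$. A lower bound with the same order of exponent holds for statistical-query defenses that do not inspect the victim model.

## 1 Introduction

A backdoored language model behaves well until its input contains a trigger. An inference-time filter tries to stop such inputs, usually with no examples of the attack. Hu et al. (2026) proposed that such a filter should bound the fraction of accepted inputs that are backdoored. Their method, SAFER, does so asymptotically for i.i.d. attacks with regular score densities. It assumes that poisoned inputs never enter the cleanest-looking range of a given score.

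That last assumption concerns the part of the system that the attacker controls. Models can be trained so that triggered inputs have ordinary-looking activations (Tan and Shokri, 2020; Bailey et al., 2024). Better estimation of the score distribution does not address this. We therefore ask whether FAR can be certified with no assumption on how poisoned inputs look.

An attacker has two ways to hide a trigger. The first is to make the representation misreport triggered inputs. We show that this fails whenever the trigger's computation can be read accurately from the representation on clean inputs. Each step of the computation then gives a quadratic relation among the features that clean text nearly satisfies. These relations lead from the tokens, which cannot be misreported, to the statement that the trigger is off. A triggered input must violate one of them, whatever its activations are. A semidefinite program can enforce all such relations on a batch without identifying them.

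The second way is to use a computation that cannot be read even on clean inputs, such as a secret checksum. Random masking closes this route for automata and unambiguous grammars. After masking, the intermediate values of all such triggers lie close to one linear space that does not depend on the attack.

We combine these ideas in **MASC** (**M**asking **A**nd **S**emidefinite **C**onsistency). Every guarantee below assumes that the trigger is rare on clean text under the masking used. Our contributions are:

- **Certification from clean data.** Predictability on clean text implies finite-sample FAR control, with an explicit power bound, against arbitrary injected inputs (Theorem 1). The clean distribution and the representation are otherwise unrestricted. Without masking, the trigger may be any Boolean circuit.
- **Predictability for automata and unambiguous grammars.** We prove the condition for every clean distribution using spectral features (Theorem 2). For independent or exponentially mixing text, token-pattern features suffice, and the defender need not know the distribution (Theorem 3 and Corollary 1).
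- **A lower bound.** For statistical-query defenses without access to the model, the quasi-polynomial cost is unavoidable under any policy that keeps a constant fraction of tokens. Without masking the cost is stretched-exponential, and without batch statistics the task is impossible (Theorem 4).

## 2 Related Work

**Backdoor Attacks and Defenses** Textual triggers include words, sentences and syntactic templates (Qi et al., 2021). Many defenses look for outlying representations (Tran et al., 2018; Yi et al., 2024), and adaptive attacks target this premise (Qi et al., 2023). Random masking gives certificates against small numbers of token changes (Zeng et al., 2023). Our triggered inputs need not be close to any clean input.

**Filtering Arbitrary Test Data** Goldwasser et al. (2020) handle adversarial test sets for any VC class, given an empirical risk minimization oracle. Goel et al. (2024), building on Diakonikolas et al. (2018), replace the oracle by spectral outlier removal for distributions with suitable tails. Chandrasekaran et al. (2026) weaken the approximation requirement. These efficient methods use *sandwiching* polynomials, which bound the target at every input. Our Lemma 1 is a semidefinite variant of this filtering step. Our main new step, Lemma 3, builds a bound valid at every input from approximations that are accurate only on average over clean inputs.

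**Bounded Independence plus Noise** Following Haramaty et al. (2018), Forbes and Kelley (2018) proved that bounded independence plus noise fools read-once branching programs. Chen et al. (2023) treat adaptive reading orders. For automata under the uniform distribution, Theorem 3 follows in substance from Forbes and Kelley's result and the filters above. Their analysis uses the Fourier basis. Ours applies to any distribution and any features, and it covers grammars. Gate-by-gate checking is a classical idea, and Cheng and Hoza (2020) use local consistency of state probabilities in derandomization.

**Pseudorandom Codes** Under cryptographic assumptions, pseudorandom codes give rare patterns that survive noise and look uniform (Christ and Gunn, 2024), with candidates for subexponential security (Christ et al., 2025). This is why we restrict the trigger class when proving predictability. Our lower bound borrows Christ and Gunn's sparse parity checks.

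## 3 Preliminaries

Inputs are strings $x\in\Sigma^L$ over a finite vocabulary, and $P$ is the clean distribution. We write $\|\cdot\|$ for the norm of $L^2(P)$. Given $\rho\in(0,1]$, the masked input $\tilde x$ keeps each token independently with probability $\rho$ and otherwise replaces it by $\bot$. Let $\bar\Sigma=\Sigma\cup\{\bot\}$.

**Attacker's Goal** A trigger is a function $B:\bar\Sigma^L\to\{0,1\}$ that specifies when the backdoor fires. Its firing probability on input $x$ is
$$F(x)=\mathbb E[B(\tilde x)\mid x].$$
The attacker wants the trigger to fire on many accepted inputs.

**Trigger Classes** We use circuits whose *leaves* are tests $\mathbb I(y_i\in A)$ with $A\subseteq\bar\Sigma$. Leaves count as gates. The *scope* of a gate is the set of positions tested below it. A **recognizer** has two kinds of internal gates:

- products $g=g'g''$, where $g'$ and $g''$ have disjoint scopes;
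- sums $g=g'+g''$, where $g'$ and $g''$ are never both 1.

These are the d-DNNF circuits of Darwiche and Marquis (2002). Size means number of gates. We assume that no gate is identically zero, since such gates can be deleted. A recognizer is **sequential** if every product has a leaf among its inputs.

A deterministic automaton with $w$ states, with transitions that may depend on position, has a sequential recognizer of size $O(w^2L)$. Its gates indicate the state after each prefix. This covers inserted words and sentences, checksums, and thresholds on $n$-gram counts.

An unambiguous context-free grammar with $w$ rules in Chomsky normal form has a recognizer of size $O(wL^3)$, given by its CYK parsing table after useless nonterminals are removed. In both examples, every scope is an interval and the inputs of each sum have equal scope.

**Defender's Capability** The defender has a representation $\phi:\Sigma^L\to\mathbb R^m$. Its coordinates include the constant 1 and all token indicators $\mathbb I(x_i=a)$. The other coordinates are arbitrary and may be activations of the backdoored model. Let $V$ be the linear span of the coordinates.

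Both $B$ and $\phi$ are fixed first. Then a calibration set $\mathcal D^{\rm cal}$ of size $n_0$ and $n_c\ge1$ clean test inputs are drawn i.i.d. from $P$. The attacker sees all of them and adds arbitrary strings, producing a batch $\mathcal D^{\rm test}$ of fixed size $n_1$. The defender does not know $\pi_c=n_c/n_1$.

The defender selects a sub-batch $\hat{\mathcal S}$ and forwards it with fresh masks. We define
$$\mathrm{FAR}=\mathbb E\left[\frac{\sum_{x\in\hat{\mathcal S}}B(\tilde x)}{1\vee|\hat{\mathcal S}|}\right],\qquad \mathrm{Power}=\mathbb E\left[\frac{\#\{\text{clean test inputs in }\hat{\mathcal S}\}}{n_c}\right].\tag{1}$$
For $\rho=1$ this is the FAR of Hu et al. (2026), with an input called backdoored when it fires the trigger. For $\rho<1$, an input whose trigger is destroyed by masking is not a false acceptance.

## 4 Methodology

MASC takes a FAR target $\alpha\in(0,1)$ and a bound $\varepsilon\in(0,1)$ on the clean firing rate. It sets
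$$\kappa=\frac{\alpha^2}{20\varepsilon},\qquad \eta=\frac{\alpha^2}{8}.$$

### 4.1 Consistency Scoring

Let $\Phi(x)=\phi(x)\otimes\phi(x)$. A *consistency score* is a function
$$W_G(x)=\Phi(x)^\top G\,\Phi(x),\qquad G\succeq0.$$
Equivalently, it is a sum of squares of polynomials of degree at most two in the features.

Write $\hat{\mathbb E}$ for the calibration average. For a nonempty sub-batch $\mathcal S$, define
$$J_{\mathcal S}(G)=\frac1{|\mathcal S|}\sum_{x\in\mathcal S}\min\{W_G(x),1\}-\kappa\,\hat{\mathbb E}W_G.\tag{2}$$
This concave objective rewards relations that hold on the calibration set and fail on the batch. Call $G\succeq 0$ *near-optimal* if
$$J_{\mathcal S}(G)\ge\max\{0,\ \sup J_{\mathcal S}-\eta\}.$$

**Lemma 1.** *A near-optimal $G$ can be computed in polynomial time. It satisfies $\hat{\mathbb E}W_G\le1/\kappa$. For every consistency score $U$, it also satisfies*
$$\frac1{|\mathcal S|}\sum_{x\in\mathcal S:\,W_G(x)\le1/2}\min\{U(x),1\}\le\kappa\,\hat{\mathbb E}U+2\eta.\tag{3}$$

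Thus thresholding one learned score controls every consistency score, including those that depend on the unknown trigger.

### 4.2 Selection and Masking

Equation (3) is normalized by $|\mathcal S|$, whereas FAR is normalized by the number of survivors. MASC repeats the filter until these numbers are within a factor of two.

**Algorithm 1: MASC**

1. Set $\mathcal S\leftarrow\mathcal D^{\rm test}$.
2. Compute a near-optimal $G$ for $J_{\mathcal S}$, and let $\mathcal S'=\{x\in\mathcal S:W_G(x)\le1/2\}$.
3. If $0<|\mathcal S'|<|\mathcal S|/2$, set $\mathcal S\leftarrow\mathcal S'$ and return to step 2.
4. Accept $\hat{\mathcal S}=\mathcal S'$, mask its members independently, and forward them.

There are at most $1+\log_2n_1$ rounds.

## 5 Theoretical Guarantee

All proofs are in Appendix A. We begin with two conditions that make no reference to the injected inputs.

**Assumption 1** (Rare trigger). *We have $\mathbb E_PF\le\varepsilon$, and one of the following holds:*

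*(a) $B$ is computed by a recognizer of size at most $s$;*

*(b) $\rho=1$, and $B$ is computed by an arbitrary circuit of leaves and binary NAND gates of size at most $s$.*

For each gate $g$, let $u_g(x)=\mathbb E[g(\tilde x)\mid x]$. If $g$ is a leaf, then $u_g\in V$.

**Assumption 2** (Predictability on clean data). *Let $\delta=\sqrt\varepsilon/(100s)$. Each gate has an approximant $a_g\in V$, with $a_g=u_g$ at leaves, whose error $e_g=u_g-a_g$ satisfies $\|e_g\|\le\delta$. In case (a), $\|e_ge_h\|\le\delta$ whenever $g,h$ are the inputs of a product. In case (b), this holds for all gates $g,h$, including $g=h$.*

For example, it suffices that every error has $L^4(P)$ norm at most $\delta$. The defender never needs the circuit or the approximants.

**Theorem 1** (Certification from clean data). *Under Assumptions 1 and 2, for all sample sizes and every injection strategy, MASC satisfies*
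$$\mathrm{FAR}\le\alpha,\qquad \mathrm{Power}\ge1-\frac{80\varepsilon}{\alpha^2}\left\lceil\log_2\frac2{\pi_c}\right\rceil-\frac{Cm^2}{\sqrt{\min\{n_0,n_c\}}},\tag{4}$$
*where $C$ is an absolute constant. Given the features, its running time is polynomial in $m$, $n_0$, $n_1$ and the bit length of its input.*

In particular, the attacker may overwrite the activations arbitrarily outside the support of $P$ without affecting the guarantee. The accuracy $\delta$ required in Assumption 2 does not depend on $m$. This matters below, where the dimension can be much larger than $1/\delta$.

We next prove Assumption 2 for all recognizers at once. Let $\tilde P$ be the law of masked clean text, and define
$$K:L^2(\tilde P)\to L^2(P),\qquad (Kg)(x)=\mathbb E[g(\tilde x)\mid x].$$
Let $d(\delta)$ be the number of singular values of $K$ above $\delta$. The singular functions of such operators are the population targets of spectral contrastive pre-training (HaoChen et al., 2021).

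**Theorem 2** (Every clean distribution). *Let $P$ be arbitrary and let Assumption 1(a) hold. Put $s'=s$ if the recognizer is sequential, and $s'=(s+1)^{2+\log_2L}$ otherwise. Let $\delta'=\sqrt\varepsilon/(100s')$. Take $\phi$ to consist of the constant, the token indicators, and the leading $d(\delta')$ left singular functions of $K$, extended arbitrarily outside the support of $P$. Then (4) holds with*
$$m=1+L|\Sigma|+d(\delta').$$

The operator $KK^*$ masks a text and refills the blanks according to $P$. For every integer $t\ge1$,
$$d(\delta)\le\delta^{-2t}\operatorname{tr}\big((KK^*)^t\big).$$
If this chain has bounded trace after $t$ steps, then $(2s/\varepsilon)^{O(t)}$ spectral features protect against all sequential triggers of size $s$. The defender still masks each input only once.

For weakly dependent text, the features can be made explicit. The *$k$-pattern features* are the indicators $\mathbb I(x_J=z)$ for $|J|\le k$ and $z\in\Sigma^J$.

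**Theorem 3** (Explicit features). *Let $\rho<1$ and let Assumption 1(a) hold. Suppose $P\le\Lambda\mu$ pointwise for some product distribution $\mu$, which need not be known. Then (4) holds for the $k$-pattern features, with*
$$k=\left\lceil\frac{\ln(10^4\Lambda s^2/\varepsilon)}{\ln(1/\rho)}\right\rceil,\qquad m\le(L|\Sigma|+1)^k.$$

Call $P$ *exponentially ψ-mixing* with constant $c>0$ if, for all $i$, all $\ell\ge1$ and all strings,
$$P(x_{\le i},x_{>i+\ell})\le(1+c^{-1}e^{-c\ell})\,P(x_{\le i})\,P(x_{>i+\ell}).\tag{5}$$
Every stationary hidden Markov model with a finite, irreducible, aperiodic state chain has this property.

**Corollary 1** (Dependent text). *Fix $\Sigma$, $\rho\in(0,1)$ and $c>0$, and let $\varepsilon\ge L^{-O(1)}$. There is a rule that masks spans and keeps an expected fraction at least $\rho^2$ of the tokens, together with explicit features of dimension $m=L^{O(\log L)}$, with the following property. The bounds (4) hold for every $P$ satisfying (5), and every deterministic automaton or unambiguous context-free grammar of size $L^{O(1)}$ that fires with probability at most $\varepsilon$ on span-masked clean text.*

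## 6 Lower Bound

We now show that the cost is inherent for a broad class of defenses. Let $\Sigma=\{-1,1\}$, and let $P$ be uniform and known.

A *statistical-query defense* accesses the test distribution $P_{\rm mix}$ in the manner of Kearns (1998). It adaptively submits functions $q:\Sigma^L\to[-1,1]$ and receives their means to within $\tau$. It may use randomness and unlimited computation, but it does not see the victim model.

The defense outputs a randomized policy that either rejects an input or forwards it with at least $\rho L$ tokens unmasked. The mask may depend arbitrarily on the input. The FAR of a policy is the probability of firing given acceptance, or zero if it never accepts.

**Theorem 4.** *Let $L$ be a sufficiently large square and let $\rho\in[L^{-1/4},1]$. Let $k$ be the largest integer with $\rho^k\ge L^{-1/4}$ and $k\le L^{1/8}/2$. Suppose a defense makes*
$$N\le\tfrac15\,\tau^2L^{3k/8-1}$$
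*queries. Suppose also that it accepts a clean input with probability at least $1/2$ when $P_{\rm mix}=P$ and the answers are exact.*

*Then there are a trigger, a distribution $Q$, and valid answers for $P_{\rm mix}=(P+Q)/2$ under which its expected FAR is at least $1/5$. The trigger is an automaton with $O(\log L)$ states per position. It fires with probability at most $1/L$ on clean text under every input-independent mask.*

The theorem has three consequences within this model.

- **The exponent is optimal up to a constant factor.** For fixed $\rho<1$, we need $N/\tau^2\ge L^{\Omega(\log L/\log(1/\rho))}$. For the same triggers and fixed $\alpha$, Theorem 3 gives power $1-o(1)$ with time and samples $L^{O(\log L/\log(1/\rho))}$. Using keep probability $\sqrt\rho$ meets the token budget except with exponentially small probability.
- **Masking is needed.** For $\rho=1$, we need $N/\tau^2\ge\exp(\Omega(L^{1/8}\log L))$.
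- **The batch is needed.** The case $N=0$ rules out every policy fixed in advance.

## 7 Conclusion

FAR control does not require an assumption about the scores of poisoned inputs. It is enough that a rare trigger be predictable, gate by gate, on clean inputs. For automata and unambiguous grammars, masking provides this predictability in a space that is independent of the attack. For independent and exponentially mixing text the resulting cost is quasi-polynomial, which matches a statistical-query lower bound.

## 8 Limitations

The results are theoretical, and we report no experiments. The sample sizes in (4) are impractical for current representations. Theorem 2 does not provide an efficient way to compute the singular functions, and $d(\delta)$ can be exponential.

Assumption 1 concerns the behavior of the backdoored model on masked text, which may differ from the rule the attacker intended. Ambiguous grammars and general circuits are covered only by case (b), where Assumption 2 remains a hypothesis. Power counts accepted clean inputs and does not measure accuracy lost to masking. Theorem 4 does not apply to defenses that inspect the model.

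## 9 Ethical Considerations

A consistency filter may reject uncommon but benign writing more often than typical writing, and our power bound is only an average. A certificate should always be reported with its trigger class and firing-rate bound. The attack in Theorem 4 adapts a published construction.

## A Proofs

### A.1 Auxiliary Lemmas

Write $o$ for the output gate, so that $u_o=F$. The first lemma shows that local errors in a recognizer are not amplified, regardless of its depth or fan-out.

**Lemma 2** (Stability). *Fix a recognizer and any $x\in\Sigma^L$. Assign a real number $a_g$ to each gate, with $a_g=u_g(x)$ at leaves. Define $r_g=a_g-a_{g'}-a_{g''}$ at sums and $r_g=a_g-a_{g'}a_{g''}$ at products. Then*
$$|a_o-F(x)|\le\exp\Big(\sum_g|r_g|\Big)-1.$$

*Proof.* For $y\in\bar\Sigma^L$, evaluate the circuit arithmetically on $y$, adding the constant $r_g$ at each internal gate. Call the resulting values $A_g(y)$.

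Each $A_g$ depends only on the scope of $g$. Since masks are independent across positions, expectation over $\tilde x$ commutes with products as well as sums. By induction, $\mathbb E[A_g(\tilde x)\mid x]=a_g$. It therefore suffices to bound $|A_o(y)-B(y)|$ for every $y$.

Build a *partial proof tree* from the output as follows. At an internal gate, either stop and call the gate a *hole*, or continue. To continue, take one input of a sum or both inputs of a product. Expanding the recursion gives
$$A_o(y)=\sum_{\text{trees}}\ \prod_{\text{holes }h}r_h\prod_{\text{leaves }l}l(y).$$

Nodes on different branches of a tree have disjoint nonempty scopes, because the branches split at a product. Together with acyclicity, this shows that no gate occurs twice in a tree. Hence
$$A_o(y)=\sum_Hc_H\prod_{h\in H}r_h,$$
where $H$ ranges over sets of internal gates, and $c_H$ counts the trees with hole set $H$ whose leaves all equal 1 on $y$.

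In a tree with no holes and all leaves equal to 1, every gate equals 1. The choice at each sum is then forced. Thus every string has at most one such tree, and $c_\emptyset=B(y)$.

We claim that $c_H\le1$ for every $H$. Suppose $c_H\ge1$. Then the gates in $H$ have disjoint scopes, and the leaves of every counted tree lie outside these scopes. No gate is identically zero, so for each $h\in H$ we can fix a string $y^h$ with $h(y^h)=1$ and a hole-free tree rooted at $h$ that witnesses this.

Let $y'$ agree with $y^h$ on the scope of each $h\in H$ and with $y$ elsewhere. Attaching the fixed trees at the holes turns each counted tree into a hole-free tree whose leaves equal 1 on $y'$. This map is injective, since cutting at the gates of $H$ reverses it. There is at most one such tree for $y'$, which proves the claim.

It follows that
$$|A_o(y)-B(y)|\le\prod_g(1+|r_g|)-1\le\exp\Big(\sum_g|r_g|\Big)-1.\qquad\square$$

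**Lemma 3** (From clean predictability to a global certificate). *Under Assumptions 1 and 2, there is a consistency score $U$, independent of the samples, such that $\mathbb E_PU\le5\varepsilon$ and $F(x)^2\le U(x)$ for every $x\in\Sigma^L$.*

*Proof.* Since $0\le F\le1$, in both cases we have
$$\|a_o\|^2\le2\|F\|^2+2\delta^2\le2\varepsilon+2\delta^2.$$

**Case (a).** Define residual functions $r_g$ from the approximants as in Lemma 2. Each has degree at most two in the features. The functions $u_g$ obey the gate equations exactly, so
$$r_g=\begin{cases}-e_g+e_{g'}+e_{g''}&\text{at a sum},\\ -e_g+u_{g'}e_{g''}+u_{g''}e_{g'}-e_{g'}e_{g''}&\text{at a product}.\end{cases}$$
All $u_g$ take values in $[0,1]$, so $\|r_g\|\le4\delta$.

Fix any $x$ and let $R=\sum_g|r_g(x)|$. If $R\le1$, then $e^R-1\le2R$, and Lemma 2 gives $F(x)\le|a_o(x)|+2R$. If $R>1$, the same inequality follows from $F\le1$. By Cauchy–Schwarz,
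$$F^2\le U:=2a_o^2+8s\sum_gr_g^2$$
at every input. Moreover,
$$\mathbb E_PU\le4\varepsilon+4\delta^2+128s^2\delta^2\le5\varepsilon.$$

**Case (b).** Now every $u_g$ is Boolean. At each NAND gate set
$$r_g=a_g-1+a_{g'}a_{g''},\qquad r'_g=a_g(1-a_g).$$
Expanding as above gives $\|r_g\|\le4\delta$. Also $r'_g=(2u_g-1)e_g-e_g^2$, so $\|r'_g\|\le2\delta$. Let
$$U=2a_o^2+400\sum_g\big(r_g^2+(r'_g)^2\big).$$
Then $\mathbb E_PU\le4\varepsilon+4\delta^2+8000s\delta^2\le5\varepsilon$.

It remains to show that $U(x)<1$ implies $F(x)=0$. If $U(x)<1$, all residuals at $x$ have absolute value below $1/20$. Since $\max\{|a_g|,|1-a_g|\}\ge1/2$, each $a_g(x)$ is within $0.1$ of $\{0,1\}$.

We show by induction that $|a_g(x)-u_g(x)|\le0.1$. This holds at leaves. If it holds at both inputs of $g$, then $|a_g(x)-u_g(x)|\le0.21+0.05$. The Boolean value within $0.1$ of $a_g(x)$ must therefore be $u_g(x)$.

Finally, $F(x)=1$ would give $U(x)\ge2(0.9)^2>1$, a contradiction. □

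The next lemma uses the known device of processing the smaller input first (Beame et al., 2013; Bollig and Buttkus, 2019).

**Lemma 4.** *Every recognizer of size $s$ has an equivalent sequential recognizer of size at most $(s+1)^{2+\log_2L}$.*

*Proof.* Consider stacks of gates with disjoint scopes. The value of a stack is the product of its gates. Starting from the stack $(o)$, expand according to the top gate:

- A sum gives the sum of the two stacks obtained by replacing it with either input. Their values are mutually exclusive.
- A product is replaced by its two inputs, with the smaller scope on top. The value is unchanged.
- A leaf is popped. The value is that leaf times the value of the remaining stack, if any.

Each step either reduces the total scope size, or keeps it fixed and moves the top gate earlier in a topological order. The expansion therefore terminates, and it defines a sequential recognizer.

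Every step preserves the following invariant: the gates above any entry have total scope size at most that entry's own scope size. The cumulative scope size thus at least doubles at each step down a stack, so the height is at most $1+\log_2L$. There are at most $(s+1)^{1+\log_2L}$ stacks and at most $s$ additional leaves. □

### A.2 Proof of Lemma 1

The first term of (2) is at most 1, and $J_{\mathcal S}(G)\ge0$. Hence $\hat{\mathbb E}W_G\le1/\kappa$.

Let $U=W_H$ with $H\succeq0$. Replacing $G$ by $G+H/2$ decreases no term $\min\{W_G(x),1\}$. When $W_G(x)\le1/2$, it increases that term by at least $\frac12\min\{U(x),1\}$. Near-optimality gives
$$\eta\ge J_{\mathcal S}(G+H/2)-J_{\mathcal S}(G)\ge\frac1{2|\mathcal S|}\sum_{x\in\mathcal S:\,W_G(x)\le1/2}\min\{U(x),1\}-\frac\kappa2\hat{\mathbb E}U,$$
which is (3).

For the computation, let $E$ be the span of the calibration vectors $\Phi(x_i)$. Adding a large multiple of the projector onto $E^\perp$ gives score at least 1 to every test vector outside $E$. This changes neither the penalty nor the scores inside $E$.

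It remains to optimize a quadratic form on $E$. There the calibration second-moment matrix is positive definite, so the set $\{G\succeq0:\hat{\mathbb E}W_G\le1/\kappa\}$ is compact and contains an optimizer. The ellipsoid method maximizes the concave objective on this set to accuracy $\eta$ in polynomial time. If the resulting value is negative, use $G=0$. □

### A.3 Proof of Theorem 1

**Bounding FAR.** Take $U$ from Lemma 3, so that $F^2\le\min\{U,1\}$ everywhere. If $\hat{\mathcal S}$ is nonempty, it contains at least half of the last set $\mathcal S$. Thus (3) gives, for every realization of the data,
$$\frac{\sum_{x\in\hat{\mathcal S}}F(x)^2}{1\vee|\hat{\mathcal S}|}\le2\kappa\,\hat{\mathbb E}U+4\eta.$$

The masks are drawn after selection, so $B(\tilde x)$ may be replaced by $F(x)$ in (1). Since $U$ does not depend on the samples, $\mathbb E[\hat{\mathbb E}U]\le5\varepsilon$. Jensen's inequality yields
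$$\mathrm{FAR}^2\le10\kappa\varepsilon+4\eta=\alpha^2.$$

**Bounding power.** Let $T=\lceil\log_2(2/\pi_c)\rceil$. Let $G^*$ be the sum of the matrices from the first $T$ rounds, or from all rounds if there are fewer. Every input removed in these rounds lies in
$$\mathcal R=\{x:W_{G^*}(x)>1/2\}.$$
By Lemma 1 and Markov's inequality, $\mathcal R$ contains at most a $2T/\kappa$ fraction of the calibration set.

Sets of this form are halfspaces in $\phi^{\otimes4}$, so they have VC dimension at most $m^4+1$. For a class of VC dimension $v$, the expected uniform deviation between the empirical frequencies of $n$ i.i.d. samples and their probabilities is at most $C_0\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23).

Let $Z$ be the fraction of clean test inputs in $\mathcal R$. Applying this bound to both clean samples gives
$$\mathbb EZ\le\frac{2T}\kappa+2C_0\sqrt{\frac{m^4+1}{\min\{n_0,n_c\}}}.$$
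Because the deviation bound is uniform, it holds however the attacker influences $G^*$.

If the algorithm stops within $T$ rounds, it rejects at most a fraction $Z$ of the clean inputs. Otherwise, fewer than $2^{-T}n_1\le n_c/2$ inputs survive those rounds, so $Z>1/2$. In both cases the rejected clean fraction is at most $2Z$. Substituting $4T/\kappa=80T\varepsilon/\alpha^2$ proves (4).

The running time follows from Lemma 1 and the bound on the number of rounds. □

### A.4 Proof of Theorem 2

By Lemma 4, $B$ has a sequential recognizer of size at most $s'$. For each internal gate, let $a_g$ be the projection of $u_g=Kg$ onto the leading $d(\delta')$ left singular functions. Extend $a_g$ outside the support using the chosen extensions of those functions. Since $g$ is Boolean,
$$\|e_g\|\le\delta'\,\|g\|_{L^2(\tilde P)}\le\delta'.$$

Every product has a leaf as an input, and leaves have zero error. The product condition in Assumption 2 therefore holds as well. Apply Theorem 1 with size bound $s'$. □

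### A.5 Proof of Theorem 3

Under $\mu$, every function has an orthogonal Efron–Stein decomposition $f=\sum_Jf^J$ (O'Donnell, 2014, Section 8.3). The component $f^J$ depends only on $x_J$, and it vanishes when any one coordinate in $J$ is averaged out.

Let $K_\mu$ be the masking operator for $\mu$, and let $E_i$ average coordinate $i$. Masking and then refilling resamples each coordinate independently with probability $1-\rho$, so
$$K_\mu K_\mu^*=\prod_{i=1}^L\big(\rho I+(1-\rho)E_i\big).$$
This operator multiplies $f^J$ by $\rho^{|J|}$. If $\Pi$ projects onto the components with $|J|>k$, then
$$\|\Pi K_\mu\|_{\rm op}^2=\|\Pi K_\mu K_\mu^*\Pi\|_{\rm op}\le\rho^k.$$

For an internal gate, take $a_g=\sum_{|J|\le k}u_g^J$. Define each component to be zero at values of $x_J$ that have $\mu$-probability zero. Then $a_g\in V$ and $\mathbb E_\mu e_g^2\le\rho^k$.

Only sets $J$ inside the scope of $g$ contribute, so $e_g$ depends only on that scope. The errors at the two inputs of a product are therefore independent under $\mu$, and
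$$\mathbb E_\mu(e_{g'}e_{g''})^2\le\rho^{2k}.$$

Since $P\le\Lambda\mu$, both squared norms under $P$ are at most $\Lambda\rho^k\le\delta^2$. This is Assumption 2, and Theorem 1 applies. □

### A.6 Proof of Corollary 1

**The masking rule.** Choose an integer $\ell=O(\log L)$, at least 1, with $c^{-1}e^{-c\ell}\le1/L$. Let $b=\lceil\ell/(1-\rho)\rceil$. Divide the positions into consecutive blocks of length $b$, with the last block possibly shorter.

Always mask the last $\ell$ tokens of each full block. Keep the rest of each block with probability $\rho$, independently across blocks, and otherwise mask it entirely. The expected kept fraction is at least $\rho(1-\ell/b)\ge\rho^2$.

Regard the part of a block that can be kept as a single letter, with at most $|\Sigma|^b=L^{O(1)}$ values. The rule then masks letters independently. Consecutive letters are separated by $\ell$ tokens. Repeated use of (5) therefore bounds their joint law by $(1+1/L)^L\le e$ times the product of their marginals.

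**A recognizer over letters.** Start from the recognizer of Section 3, whose scopes are intervals. Let $g$ have scope $I$. At most two blocks meet $I$ without being contained in it. For each assignment $z$ of possibly masked letters to those blocks, let $g^z$ be the resulting function of the letters of the blocks inside $I$.

A leaf becomes a constant or a leaf. A sum gives $g^z=(g')^z+(g'')^z$, with mutually exclusive summands.

For a product, at most one block inside $I$ meets both input scopes. If there is none, then $g^z=(g')^z(g'')^z$. If there is one, then
$$g^z=\sum_v\mathbb I(\text{that block has letter }v)\,(g')^{z,v}(g'')^{z,v},$$
where each assignment is restricted to the relevant blocks. The summands are mutually exclusive, and the factors have disjoint scopes.

After constants are removed, this gives a recognizer of size $O(s(|\Sigma|^b+1)^3)=L^{O(1)}$. The output cannot be identically 1 because $\varepsilon<1$. If it is identically 0, then FAR is zero and the power proof in Section A.3 applies unchanged.

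The proofs of Theorems 1 and 3 do not require the same vocabulary at every position. Apply them to the letters with $\Lambda=e$. This gives $k=O(\log L)$ and
$$m\le(L|\Sigma|^b+1)^k=L^{O(\log L)}.\qquad\square$$

### A.7 Proof of Theorem 4

**The attack.** Divide the input into $b=\sqrt L$ blocks of length $b$. A random key consists of a uniform $k$-subset $J_t$ of each block $t$ and a uniform sign $c_t$, all independent. Write $\chi_J(x)=\prod_{i\in J}x_i$. Let $Q$ be uniform on the strings that satisfy $\chi_{J_t}(x)=c_t$ for every $t$.

Call $J_t$ *intact* if none of its positions is masked. The trigger fires when at least $\lceil\log_2L\rceil$ sets are intact and every intact set has its prescribed sign.

An automaton computes this by storing a capped count of intact sets, the running sign, whether the current set is intact, and whether a check has failed. This takes $O(\log L)$ states. On a clean input with an independent mask, the intact signs are independent and uniform. The firing probability is therefore at most $1/L$.

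**Queries reveal little.** Fix a query $q$. The density of $Q$ with respect to $P$ is $\prod_t(1+c_t\chi_{J_t})$. Telescoping gives
$$\mathbb E_Qq-\mathbb E_Pq=\sum_{t=1}^bc_t\,\mathbb E_P[q_t\chi_{J_t}].$$
Here $q_t$ is the function of block $t$ obtained by averaging $q$ over earlier blocks under $Q$ and later blocks under $P$.

The function $q_t$ is bounded by 1 and is independent of $J_t$. By Parseval's identity, the $t$-th term has mean square at most $1/\binom bk$ over the key. Since $\binom bk\ge(b/k)^k\ge L^{3k/8}$, Minkowski's inequality gives
$$\mathbb E_{\rm key}(\mathbb E_Qq-\mathbb E_Pq)^2\le L^{1-3k/8}.$$

Run the defense with the answers $\mathbb E_Pq$. Its queries and its final policy are independent of the key. Let $\mathcal E$ be the event that all these answers are valid for $(P+Q)/2$. By Markov's inequality and a union bound,
$$\Pr(\mathcal E^c)\le\frac{NL^{1-3k/8}}{4\tau^2}\le\frac1{20}.$$

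**The trigger survives.** Draw the key, draw $x\sim Q$, and apply the policy from this run. After averaging over the signs, $x$ is uniform and independent of the sets $J_t$ and of the policy. Thus $x$ is accepted with probability at least $1/2$, and the decision and mask are independent of the sets $J_t$.

Condition on acceptance and on the mask. Suppose the mask keeps $m_t$ tokens in block $t$, so that $\sum_tm_t\ge\rho b^2$. The sets $J_t$ are intact independently, with probabilities
$$\binom{m_t}{k}\Big/\binom bk\ge\left(\frac{(m_t-k)_+}{b}\right)^k.$$

By Jensen's and Bernoulli's inequalities, the expected number of intact sets is at least
$$b\left(\rho-\frac kb\right)^k\ge b\rho^k\left(1-\frac{k^2}{\rho b}\right)\ge\frac34L^{1/4}.$$
The variance of this number is at most its mean. For large $L$, Chebyshev's inequality shows that at least $\lceil\log_2L\rceil$ sets are intact with probability at least $0.9$. All intact sets have their prescribed signs. Hence $x$ is accepted and fires the trigger with probability at least $0.45$.

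**Combining the bounds.** Let the oracle answer $\mathbb E_Pq$ whenever that answer is valid, and answer exactly otherwise. On $\mathcal E$, the defense outputs the policy analyzed above.

The FAR of a policy is at least its probability of acceptance and firing under $P_{\rm mix}$. That probability is at least half the corresponding probability under $Q$. Averaged over the key and the defense's randomness, FAR is therefore at least
$$\tfrac12(0.45-0.05)=\tfrac15.$$
Some fixed key attains this bound. □
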